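\documentclass[onecolumn,journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\mc}{\mathcal}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\wto}{\rightharpoonup}
\newcommand{\edp}{\epsilon_{\mathrm{DP}}}

\begin{document}

\title{The Exact Privacy-Utility Tradeoff for Publishing a Whole Table under Differential Privacy and Hamming Distortion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The optimal privacy-utility tradeoff is determined for publishing every entry of a table with $n$ individuals and $K$ attributes, in the limit $K/n\to\kappa$. Privacy is pure differential privacy (DP) at a fixed level $\epsilon$, protecting an entire row. Utility is Hamming distortion, or any other per-entry distortion, in the worst case over an arbitrary set of sources with latent row and column types. The limit is given by a single-letter formula, and one mechanism attains it for all sources at once. An optimal release labels the individuals through a locally private channel and the attributes through a rate-distortion test channel, and the two privacy costs do not add. When every subpopulation carries full information about the attributes, the rate available for describing them is exactly $\epsilon$ minus the mutual information (MI) leakage of the local channel. This gives an operational meaning to the gap between DP leakage and MI leakage. For general sources there is one such constraint for each subpopulation.
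\end{abstract}

\section{Introduction}

Differential privacy (DP) limits how much the distribution of a release can depend on one person's record~\cite{DMNS}. The most demanding release is a sanitized copy of the dataset itself. Kalantari, Sankar and Sarwate~\cite{KSS} asked how much Hamming distortion such a copy must have when the publisher knows only a \emph{source set} containing the data distribution. They studied the question for a single record. They also compared the resulting DP leakage with the smaller mutual information (MI) leakage, and found a substantial gap.

If the records are independent with a known distribution, the single-record problem settles the matter: under any DP mechanism, the channel from the $i$th record to the $i$th published row is itself differentially private. Wide tables, such as genotypes, ratings or questionnaires, are different. The distribution of a record now has unknown parameters for each attribute, and a useful copy of the table must reveal something about them. A single privacy budget has to pay for describing both the individuals and the attributes.

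We solve this problem when the number of attributes is proportional to the number of individuals, the regime in which both costs matter. The two leakage measures compared in~\cite{KSS} both appear in the answer, although the only privacy requirement is DP.

\subsection{Our Contributions}

\begin{enumerate}
\item We give a single-letter formula for the optimal asymptotic distortion, for every source set, every per-entry distortion measure and every $\epsilon>0$ (Theorem~\ref{thm:main}). The converse holds with probability tending to one, for all mechanisms (Theorem~\ref{thm:conv}).

\item We construct one mechanism that attains the formula for every source, and even for individual tables (Theorem~\ref{thm:ach}). Prior knowledge of the source therefore has no first-order value to a curator who holds the whole table.

\item For a broad class of sources we reduce the formula to the condition
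\begin{equation}\label{eq:intro}
\max\bigl\{\edp(U\to V),\ I(U;V)+\kappa I(\Theta;Y)\bigr\}\le\epsilon .
\end{equation}
Here $U$ and $\Theta$ are the latent types of an individual and an attribute, $V$ and $Y$ are their published labels, and $\edp$ is DP leakage (Corollary~\ref{cor:transparent}). The individuals can thus use the entire budget, and the attributes can still be described at a positive rate. In a basic example we locate the exact table width up to which the attributes cost nothing (Corollary~\ref{cor:additive}).
\end{enumerate}

\subsection{Related Work}

The closest work is~\cite{KSS}. Optimal mechanisms for a single record were also found by Kairouz et al.~\cite{KOV} and, for Hamming distortion with a known prior, by Ghazi et al.~\cite{GGKMZ}. Wang et al.~\cite{WYZ} treat whole databases over a fixed record alphabet and bound the optimal DP level within an additive term that depends on the prior. Other relations between DP and MI appear in~\cite{MMPRTV,Mir,CY}. We know of no earlier exact tradeoff for tables whose width grows with their length.

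For releasing the $K$ column averages under pure DP, the sample complexity is of order $K/\epsilon$ at fixed accuracy~\cite{HT,SU}. Our converse refines the packing argument behind that bound. Work on private matrix and graph estimation has protected single entries~\cite{HR}, shown each row only to its owner~\cite{JTT}, or published the generating model in place of the data~\cite{BCSZ}. The quantity $I(U;V)+\kappa I(\Theta;Y)$ occurs, without privacy, in the analysis of co-clustering~\cite{ST}.

Several of our tools are borrowed. We use the exponential mechanism~\cite{MT}, scores defined by optimizing over sub-databases~\cite{RS}, and the theory of graph limits~\cite{Lovasz,Szegedy,FK}. Extending a mechanism by a distance-discounted envelope is due to Borgs et al.~\cite{BCSZ}. Fitzsimons~\cite{Fitz} uses the upper envelope that we use, and Chen et al.~\cite{CSS} use density flattening and a dominating reference measure for related purposes. Normalizing the envelope costs a factor of two in $\epsilon$ in~\cite{BCSZ,Fitz}, and avoiding that loss is the main difficulty in our construction. The tests in our converse come from reverse information projection, as in~\cite{GHK}.

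\section{Preliminaries and Problem Setup}

Entries take values in a finite alphabet $\mc X$ of size $M$. A table is $x\in\mc X^{n\times K}$, and its $i$th row is the record of individual $i$. All limits are taken as $n\to\infty$ with $K/n\to\kappa\in(0,\infty)$, possibly along a subsequence. Logarithms are natural, $H_b$ is the binary entropy, and $|S|$ is the Lebesgue measure of $S\subseteq[0,1]$. Sets and functions are measurable, and $\sigma$-fields are completed.

Uniformly bounded functions on a cube converge \emph{weakly}, written $\wto$, if their integrals against every integrable function converge. This topology is compact and metrizable on the functions with values in a closed bounded interval. It suffices to test against products of bounded one-variable functions. In particular, tensor products of weakly convergent sequences converge weakly.

\subsection{Sources and source sets}

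\begin{definition}
A \emph{source} $P$ assigns a distribution $P(\cdot|u,\theta)$ on $\mc X$ to each $(u,\theta)\in[0,1]^2$. To draw a table from $P$, draw independent uniform \emph{types} $U_1,\dots,U_n,\Theta_1,\dots,\Theta_K$, and then draw the entries $X_{ik}\sim P(\cdot|U_i,\Theta_k)$ independently. A \emph{source set} $\mc P$ is any nonempty set of sources.
\end{definition}

The types are not observed. By the Aldous--Hoover theorem~\cite{Aldous}, every infinite array whose law is invariant under separate permutations of rows and columns is a mixture of such sources.

\begin{example}\label{ex:add}
In the \emph{additive source}, $X_{ik}=A_i+B_k \pmod M$, where $A_i=\lfloor MU_i\rfloor$ and $B_k=\lfloor M\Theta_k\rfloor$. For $M=2$, the population consists of two camps that disagree on every question.
\end{example}

\begin{example}\label{ex:other}
In a \emph{logistic source}, $\mc X=\{0,1\}$ and $P(1|u,\theta)=1/(1+e^{-a(\theta)u-b(\theta)})$. In a \emph{latent class source}, $P(\cdot|u,\theta)$ depends on $u$ only through one of finitely many classes.
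\end{example}

The cut norm is $\|F\|_\square=\sup_{|f|,|g|\le1}\iint f(u)F(u,\theta)g(\theta)\,du\,d\theta$. For sources we sum it over the letters of $\mc X$. A \emph{relabeling} of a source composes each of its two arguments with a measure-preserving map of $[0,1]$, which leaves the law of the table unchanged. We write $P_j\to P$ if some relabelings of the $P_j$ converge to $P$ in cut norm. The set of limits of sequences in $\mc P$ is $\overline{\mc P}$. A table $x$ is identified with the source $\ind\{x_{\lceil nu\rceil,\lceil K\theta\rceil}=a\}$, so tables can also converge.

\begin{lemma}\label{lem:limits}
(a) Every sequence of sources has a convergent subsequence.

(b) If $P_j\to P$, then for fixed $n$ and $K$ the law of the table under $P_j$ converges to its law under $P$.

(c) Let $\|P_n-P\|_\square\to0$. Draw an $n\times K$ table from $P_n$ and sort its rows and columns by type. Then, in probability, the sorted table tends to $P$ in cut norm, and for each bounded $F$ the order statistics satisfy
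\[
\iint\bigl|F(U_{(\lceil nu\rceil)},\Theta_{(\lceil K\theta\rceil)})-F(u,\theta)\bigr|\,du\,d\theta\to0 .
\]
\end{lemma}

These are rectangular versions of standard facts~\cite{Lovasz,Szegedy}. Section~\ref{pf:limits} includes proofs.

\subsection{Distortion measure}

Fix a finite alphabet $\hat{\mc X}$ and a function $d:\mc X\times\hat{\mc X}\to[0,1]$. The distortion of a published table is $d(x,\hat x)=\frac1{nK}\sum_{i,k}d(x_{ik},\hat x_{ik})$. Hamming distortion is the case $d(a,b)=\ind\{a\ne b\}$.

\subsection{Differential privacy}

Let $\Delta(x,z)$ be the number of rows in which two tables differ.

\begin{definition}
A mechanism $Q$ is \emph{$\epsilon$-DP} if $Q(\hat x|x)\le e^{\epsilon\Delta(x,z)}Q(\hat x|z)$ for all $x,z\in\mc X^{n\times K}$ and all outputs $\hat x$. The optimal distortion for a source set is
\[
D^*_{n,K}(\mc P,\epsilon)=\inf_{Q\ \epsilon\text{-DP}}\ \sup_{P\in\mc P}\ \E_{P,Q}\,d(X,\hat X).
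\]
\end{definition}

Privacy is required on all tables, so the source set affects only utility. For a single channel $\alpha$, the \emph{DP leakage} $\edp(\alpha)$ is the least $\epsilon$ such that $\alpha(v|u)\le e^\epsilon\alpha(v|u')$ for all $u,u',v$. From now on $\epsilon>0$ is fixed.

\section{Main Results}

A \emph{scheme} consists of channels $\alpha(v|u)$ and $\beta(y|\theta)$ from $[0,1]$ to finite label sets $\mc V$ and $\mc Y$, together with a map $g:\mc V\times\mc Y\to\hat{\mc X}$. Let $U$ and $\Theta$ be independent and uniform. Given them, draw $X\sim P(\cdot|U,\Theta)$, $V\sim\alpha(\cdot|U)$ and $Y\sim\beta(\cdot|\Theta)$ independently. The distortion of the scheme is $\E\,d(X,g(V,Y))$.

Whether a scheme can be implemented privately depends on two quantities attached to each subpopulation $S\subseteq[0,1]$. For $R\subseteq[0,1]$, let $\mc F_R$ be the $\sigma$-field generated by the functions
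\[
\theta\mapsto\int_BP(a|u,\theta)\,du,\qquad B\subseteq R,\ a\in\mc X .
\]
It represents what the individuals with types in $R$ reveal about an attribute.

\begin{definition}
The \emph{exclusive information} of $S$ is
\[
I_\beta(S)=I(\Theta;Y|\mc F_{S^c})=H(Y|\mc F_{S^c})-H(Y|\Theta).
\]
\end{definition}

\begin{definition}
Add a dummy type $\bot$, which belongs to no subpopulation. Let $\mc Q_\epsilon(S)$ be the set of functions $q(v|u)\ge0$, for $v\in\mc V$ and $u\in[0,1]\cup\{\bot\}$, such that
\[
q(v|u)\le e^\epsilon q(v|u')\ \text{ for all }u,u',v,\qquad
\sum_vq(v|u)\le1\ \text{ for all }u\notin S .
\]
The \emph{privacy slack} of $S$ is
\begin{equation}\label{eq:slack}
\Gamma_\alpha(S)=\sup_{q\in\mc Q_\epsilon(S)}\E\log\frac{q(V|U)}{\alpha(V|U)} .
\end{equation}
\end{definition}

Thus $q$ obeys the privacy constraint everywhere but need not be normalized on $S$. The slack is the log-likelihood gained by this freedom.

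\begin{lemma}\label{lem:slack}
(a) The supremum in \eqref{eq:slack} is attained. The slack is nondecreasing in $S$, is unaffected by null sets, and satisfies $\Gamma_\alpha(S)\le\epsilon|S|$.

(b) $\Gamma_\alpha(\emptyset)\ge0$ if and only if $\edp(\alpha)\le\epsilon$ after a change on a null set.

(c) $\Gamma_\alpha([0,1])=\epsilon-I(U;V)$.
\end{lemma}

This is proved in Section~\ref{pf:slack}. Call a scheme \emph{admissible} if
\begin{equation}\label{eq:adm}
\kappa\,I_\beta(S)\le\Gamma_\alpha(S)\qquad\text{for every }S\subseteq[0,1],
\end{equation}
and let $D(P,\epsilon,\kappa)$ be the infimum of the distortion over admissible schemes.

\begin{theorem}\label{thm:main}
For every source set $\mc P$,
\[
\lim_{n\to\infty}D^*_{n,K}(\mc P,\epsilon)=\sup_{P\in\overline{\mc P}}D(P,\epsilon,\kappa).
\]
\end{theorem}

Section~\ref{pf:main} deduces this from two stronger statements.

\begin{theorem}\label{thm:conv}
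Let $X$ be drawn from $P$ and let $\hat X$ be produced by any sequence of $\epsilon$-DP mechanisms. For every $\xi>0$, $\Pr\{d(X,\hat X)\le D(P,\epsilon,\kappa)-\xi\}\to0$.
\end{theorem}

\begin{theorem}\label{thm:ach}
There are $\epsilon$-DP mechanisms, depending only on $n$, $K$, $\epsilon$ and $d$, such that for every source $P$ and every sequence of input tables $x^n\to P$,
\[
\limsup_{n\to\infty}\E\,d(x^n,\hat X)\le D(P,\epsilon,\kappa).
\]
\end{theorem}

The proofs are in Sections~\ref{pf:conv} and~\ref{pf:ach}. The converse extracts row and column labels from an arbitrary output and then replaces the individuals one at a time. The mechanism acts like independent local randomization on its typical outputs, and gives every other output only the weight that privacy forces on it. Condition \eqref{eq:adm} makes the total forced weight negligible.

In~\cite{KSS} a source set is equivalent to its convex hull. Only the closure appears in Theorem~\ref{thm:main}, because the curator can adapt to the table. For a latent class source, $I_\beta(S)$ depends only on which classes $S$ contains, so it suffices to check \eqref{eq:adm} on unions of classes.

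\subsection{Information theoretic leakage}

Call a source \emph{transparent} if $\mc F_R=\mc F_{[0,1]}$ whenever $|R|>0$. The additive source is transparent. So are logistic sources, since the values at two different $u$ determine $a(\theta)$ and $b(\theta)$.

\begin{corollary}\label{cor:transparent}
For a transparent source,
\[
D(P,\epsilon,\kappa)=\inf\bigl\{\E\,d(X,g(V,Y)):\ \edp(\alpha)\le\epsilon,\ \ I(U;V)+\kappa I(\Theta;Y)\le\epsilon\bigr\}.
\]
\end{corollary}

If $X$ is a function of $U$ alone, this is the single-record DP problem of~\cite{KSS} for one distribution. If $X$ is a function of $\Theta$ alone, it is the MI problem of~\cite{KSS} with leakage $\epsilon/\kappa$. In general both criteria act together.

\begin{corollary}\label{cor:additive}
Consider the additive source with Hamming distortion, and let
\[
D_\epsilon=\frac{M-1}{e^\epsilon+M-1},\qquad
G_\epsilon=\epsilon-\bigl[\log M-H_b(D_\epsilon)-D_\epsilon\log(M-1)\bigr].
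\]
Then $D(P,\epsilon,\kappa)\ge D_\epsilon$, with equality if and only if $\kappa\log M\le G_\epsilon$. For $M=2$ and every $\kappa$,
\[
D(P,\epsilon,\kappa)=D_\epsilon+(1-2D_\epsilon)p,
\]
where $p\in[0,\frac12]$ solves $H_b(p)=\max\{0,\log2-G_\epsilon/\kappa\}$.
\end{corollary}

Both corollaries are proved in Section~\ref{pf:cor}. The number $G_\epsilon$ is exactly the difference, at distortion $D_\epsilon$, between the DP and MI leakages computed in~\cite{KSS} for source sets containing the uniform distribution.

\section{Illustration of Results}

Take the binary additive source with $\epsilon=1$. Randomized response on a single bit has distortion $D_\epsilon\approx0.269$ and leaks about $0.111$ nats, so $G_\epsilon\approx0.889$. By Corollary~\ref{cor:additive}, a table with up to about $1.28n$ attributes can be published with this same distortion. Such a release reveals almost all of the unknown pattern $(B_k)$, up to a global flip, while reporting each person's camp as accurately as if nothing else were released.

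Table~\ref{tab} compares the optimum with the result of adding the two costs as the composition theorem would, that is, of imposing $\edp(\alpha)+\kappa I(\Theta;Y)\le\epsilon$. Randomizing each entry with budget $\epsilon/K$ has limiting distortion $0.5$.

\begin{table}[h]
\centering
\caption{Limiting Hamming distortion for the binary additive source at $\epsilon=1$.}
\label{tab}
\begin{tabular}{|l|cccc|}
\hline
$\kappa$ & 0.5 & 1 & 2 & 4\\
\hline
Optimal & 0.269 & 0.269 & 0.300 & 0.352\\
Costs added & 0.338 & 0.377 & 0.410 & 0.435\\
\hline
\end{tabular}
\end{table}

For sources that are not transparent, the intermediate constraints in \eqref{eq:adm} matter. Suppose a minority $S$ follows its own uniformly random binary pattern, independent of the rest of the table. Labels that reveal this pattern have $I_\beta(S)\ge\log2$, so they require $\kappa\log2\le\epsilon|S|$, however much slack the whole population has. Small groups therefore lose their detail first, much as rare symbols are suppressed in~\cite{KSS}.

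\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:limits}: limits of tables}\label{pf:limits}

(a) For each letter $a$, take a singular value decomposition $P_j(a|u,\theta)=\sum_ls_{jal}f_{jal}(u)g_{jal}(\theta)$. Then $s_{jal}\le l^{-1/2}$, $s_{jal}|f_{jal}|\le1$ and $s_{jal}|g_{jal}|\le1$. Along a subsequence, all singular values converge, and so do the laws of $(f_{jal})_{a,l}$ and $(g_{jal})_{a,l}$, which are tight.

The extended Skorohod coupling~\cite[Cor.~6.12]{Kallenberg} says that maps from $[0,1]$ to a Polish space that converge in law can be composed with measure-preserving maps so as to converge almost everywhere. After this relabeling each term of the decomposition converges in $L^2$: by bounded convergence if its singular value has a positive limit, and to zero otherwise. The terms after the $L$th have total cut norm at most $L^{-1/2}$. The sequence is therefore Cauchy in cut norm. Any weak limit point is a source, and it is the cut norm limit because that norm is weakly lower semicontinuous.

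(b) The probability of $x$ is the integral of $\prod_{i,k}P_j(x_{ik}|u_i,\theta_k)$. Replacing one factor at a time changes it by at most $nK\|P_j-P\|_\square$ in total.

(c) The second assertion holds for continuous $F$ because the order statistics converge uniformly. It extends to bounded $F$ by $L^1$ approximation, since each $(U_i,\Theta_k)$ is uniform. It remains to show that the array $W_{ik}=\ind\{X_{ik}=a\}-P(a|U_i,\Theta_k)$ has vanishing cut norm. Two applications of Cauchy--Schwarz bound $\|W\|_\square^4$ by the average of $W_{ik}W_{ik'}W_{i'k}W_{i'k'}$. Each term with $i\ne i'$ and $k\ne k'$ has expectation at most $\|P_n-P\|_\square$. The remaining terms are a fraction at most $1/n+1/K$. \hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:slack}: properties of the slack}\label{pf:slack}

Monotonicity is clear. Null sets do not matter, because $q(\cdot|u)$ can be reset to $q(\cdot|\bot)$ on them. Since $q(\cdot|u)\le e^\epsilon q(\cdot|\bot)$, each $q(\cdot|u)$ has total mass at most $e^\epsilon$, and Jensen's inequality gives $\Gamma_\alpha(S)\le\epsilon|S|$. Modulo null sets, $\mc Q_\epsilon(S)$ is a closed bounded convex subset of $L^2([0,1])^{\mc V}\times\mathbb R^{\mc V}$. The objective is concave and, by Fatou's lemma, upper semicontinuous, so it attains its supremum.

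For $S=\emptyset$ the objective is at most zero, with equality only if $q=\alpha$ almost everywhere. This proves (b). For $S=[0,1]$ it is optimal to take $q(\cdot|u)=e^\epsilon q(\cdot|\bot)$, with $q(\cdot|\bot)$ the law of $V$. This proves (c). \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:conv}: converse}\label{pf:conv}

A \emph{test} is a pair of positive functions $f(u,v)$ and $\phi(\theta,y)$, with bounded logarithms, such that for some $S$,
\begin{equation}\label{eq:test}
\int\sum_vq(v|u)f(u,v)\,du\le1\ \ \text{for all }q\in\mc Q_\epsilon(S),\qquad
\E[\phi(\Theta,y)|\mc F_{S^c}]\le1\ \ \text{for all }y .
\end{equation}
Its \emph{value} at $(\alpha,\beta)$ is $\E\log f(U,V)+\kappa\,\E\log\phi(\Theta,Y)$. This is weakly continuous in $(\alpha,\beta)$.

\begin{lemma}\label{lem:hybrid}
Suppose an $\epsilon$-DP mechanism, run on a table drawn from $P$, outputs labels $V_1,\dots,V_n$ and $Y_1,\dots,Y_K$. Then every test satisfies
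\[
\E\prod_{i=1}^nf(U_i,V_i)\prod_{k=1}^K\phi(\Theta_k,Y_k)\le1 .
\]
\end{lemma}

\begin{IEEEproof}
By Lebesgue differentiation, $\theta\mapsto P(\cdot|u,\theta)$ is $\mc F_{S^c}$-measurable for almost every $u\notin S$. Add the exceptional null set to $S$, which preserves \eqref{eq:test}. Let a row of type $\bot$ be a fixed record, and put
\[
\Pi_j=\prod_{i>j}f(U_i,V_i)\prod_k\phi(\Theta_k,Y_k).
\]
We show, for $j=n,n-1,\dots,0$, that $\E\Pi_j\le1$ whenever the first $j$ row types are fixed in $S^c\cup\{\bot\}$ and all other types are independent and uniform.

For $j=n$, the conditional law of the output given $\Theta_1,\dots,\Theta_K$ is measurable with respect to $\mc F_{S^c}^{\otimes K}$. Conditioning on this $\sigma$-field and using the second part of \eqref{eq:test} gives the claim.

Assume the claim for $j$, and fix the first $j-1$ types. Let $q(v|u)$ be the expectation of $\Pi_j\ind\{V_j=v\}$ when row $j$ has type $u$. Changing $u$ affects only one row, so $q(v|u)\le e^\epsilon q(v|u')$. By the induction hypothesis, $\sum_vq(v|u)\le1$ for $u\notin S$. Thus $q\in\mc Q_\epsilon(S)$, and $\E\Pi_{j-1}=\int\sum_vq(v|u)f(u,v)\,du\le1$.
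\end{IEEEproof}

\begin{lemma}\label{lem:separate}
If $(\alpha,\beta)$ violates \eqref{eq:adm}, then some test has positive value at $(\alpha,\beta)$.
\end{lemma}

\begin{IEEEproof}
Let $\kappa I_\beta(S)>\Gamma_\alpha(S)$, and let $q^*$ attain \eqref{eq:slack}. If $\Pr\{V=v\}>0$, then $q^*(v|\cdot)$ is not identically zero, so it is bounded away from zero. Set $f_0=\alpha/q^*$ for these $v$, and $f_0=0$ for the others. Differentiating the objective along the segment from $q^*$ to any $q\in\mc Q_\epsilon(S)$ gives
\[
\int\sum_vq(v|u)f_0(u,v)\,du=\E\frac{q(V|U)}{q^*(V|U)}\le1 .
\]
The constant $e^{-\epsilon}$ satisfies the same inequality as $f_0$. With $\bar\beta=\E[\beta|\mc F_{S^c}]$ and $0<\eta<1$, the pair
\[
f=(1-\eta)f_0+\eta e^{-\epsilon},\qquad \phi=\frac{\beta+\eta}{\bar\beta+\eta}
\]
is therefore a test. We have $\E\log f\ge-\Gamma_\alpha(S)+\log(1-\eta)$, and $\E\log\phi\to I_\beta(S)$ as $\eta\to0$. The value is positive for small $\eta$.
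\end{IEEEproof}

We now prove the theorem. Let $c_b(u,\theta)=\sum_aP(a|u,\theta)d(a,b)$. For a fixed output $\hat x$, Hoeffding's inequality shows that $d(X,\hat x)$ differs from $\frac1{nK}\sum_{i,k}c_{\hat x_{ik}}(U_i,\Theta_k)$ by more than $\eta$ with probability at most $2e^{-2\eta^2nK}$. For the actual output this bound grows by at most a factor $e^{\epsilon n}$, since $Q(\cdot|X)\le e^{\epsilon n}Q(\cdot|x_0)$ for a fixed table $x_0$. Sort rows and columns by type and view $\hat X$ as a step function. Lemma~\ref{lem:limits}(c) then gives, in probability,
\[
d(X,\hat X)=\sum_b\iint c_b\,\ind\{\hat X=b\}+o(1).
\]

The weak regularity lemma~\cite{FK} states that for each $\eta>0$ there is an $L$ with the following property. The rows and the columns of any matrix over $\hat{\mc X}$ can each be split into at most $L$ classes, so that every indicator $\ind\{\hat x=b\}$ is within $\eta$ in cut norm of its block averages. Apply this to $\hat X$ before sorting. The class labels are a function of $\hat X$, so they are $\epsilon$-DP. After sorting, they define deterministic channels $\alpha_n,\beta_n$ from $[0,1]$ to $\{1,\dots,L\}$.

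Let $\Phi(\alpha,\beta)=\min_g\E\,d(X,g(V,Y))$, which is weakly continuous. Approximating each $c_b$ in $L^1$ by a step function shows that, for small enough $\eta$, replacing the indicators by their block averages changes the sum of integrals by at most $\xi/3$. Block averages act as a randomized choice of $g$. Hence
\[
d(X,\hat X)\ge\Phi(\alpha_n,\beta_n)-\xi/3-o(1).
\]

The set $\mc B=\{(\alpha,\beta):\Phi(\alpha,\beta)\le D(P,\epsilon,\kappa)-\xi/3\}$ is weakly compact, and all its members violate \eqref{eq:adm}. By Lemma~\ref{lem:separate}, there are finitely many tests and an $\eta'>0$ such that at each point of $\mc B$ one of the tests has value above $\eta'$. For each test, Lemma~\ref{lem:hybrid} and Markov's inequality give
\[
\frac1n\sum_i\log f(U_i,V_i)+\frac1n\sum_k\log\phi(\Theta_k,Y_k)\le\frac{\eta'}2
\]
with probability tending to one. By Lemma~\ref{lem:limits}(c), the left side differs from the value at $(\alpha_n,\beta_n)$ by $o(1)$ in probability. So $(\alpha_n,\beta_n)\notin\mc B$ with probability tending to one. \hfill$\blacksquare$

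\subsection{Proof of Theorem~\ref{thm:ach}: achievability}\label{pf:ach}

We first bound how well the labels can be described from an altered table. We then reduce the influence of small subpopulations, build a family of private mechanisms, show that one of them suits $P$, and select it privately.

\subsubsection{Description lengths}

Let $m=\lfloor\log\log n\rfloor$. For column labels $\by\in\mc Y^K$ and row labels $\bv\in\mc V^n$, define
\[
\ell_c(\by|z)=\min_{I,\hat q}\sum_k\log\frac1{\hat q(y_k|z_{I,k})},\qquad
\ell_r(\bv|z)=\min_{J,\hat q}\sum_i\log\frac1{\hat q(v_i|z_{i,J})}.
\]
Here $I$ is a set of at most $m$ rows of $z$, $J$ is a set of at most $m$ columns, and $\hat q$ is a channel. Allowing $\hat q$ to have total mass below one does not change the minima. We also apply $\ell_c$ to the subtable $z_R$ formed by a set $R$ of rows. Deleting rows cannot decrease it.

The minimizing channel is an empirical conditional distribution. So $\ell_c$ involves at most $(n+1)^m(K+1)^{|\mc Y|M^m}=e^{o(n)}$ pairs $(I,\hat q)$, and similarly for $\ell_r$. Uniformly in $z$, therefore,
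\begin{equation}\label{eq:kraft}
\sum_{\by}e^{-\ell_c(\by|z)}\le e^{o(n)},\qquad\sum_{\bv}e^{-\ell_r(\bv|z)}\le e^{o(n)} .
\end{equation}

Fix tables $x^n\to P$. There are maps $i_n$ and $k_n$ from $[0,1]$ to the row and column indices, with fibers of equal measure, such that $P_n(a|u,\theta)=\ind\{x^n_{i_n(u),k_n(\theta)}=a\}$ tends to $P$ in cut norm. Write $\bv^n\wto\alpha$ if $\ind\{v^n_{i_n(u)}=v\}\wto\alpha(v|u)$ for every $v$. Define $\by^n\wto\beta$ in the same way.

Let $\mc G$ be the $\sigma$-field on row types generated by the functions $u\mapsto\int_CP(a|u,\theta)\,d\theta$, for $C\subseteq[0,1]$ and $a\in\mc X$. We say that row sets $R_n$ \emph{miss $S$ with deficit $t$} if the functions $r_n(u)=\ind\{i_n(u)\in R_n\}$ have a weak limit $r$, and
\[
S=\{\E[r|\mc G]=0\},\qquad t=1-\int r=\lim\Bigl(1-\frac{|R_n|}n\Bigr).
\]
Then $S\in\mc G$, $|S|\le t$ and $\int_Sr_n\to0$. Every sequence of row sets has a subsequence of this kind.

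\begin{lemma}\label{lem:predict}
Let $R_n$ miss $S$, and let $\psi(\theta)$ be a bounded, vector-valued, $\mc F_{S^c}$-measurable function. There are sets $I_n\subseteq R_n$ of at most $m$ rows, and maps $\hat\psi_n$ from $\mc X^{I_n}$ to the closed convex hull of the range of $\psi$, such that $\hat\psi_n(x^n_{I_n,k_n(\theta)})\to\psi(\theta)$ in $L^1$. In the same sense, any bounded $\mc G$-measurable function of $u$ can be approximated from at most $m$ columns.
\end{lemma}

\begin{IEEEproof}
If $\int r=0$, then $\psi$ is constant almost everywhere and we take $I_n=\emptyset$. Otherwise draw one uniform $\Theta$, independent types $U_1,U_2,\dots$ with density proportional to $r$, and entries $X_l\sim P(\cdot|U_l,\Theta)$. By the law of large numbers, the sequence $(U_l,X_l)$ determines $\int w(u)r(u)P(a|u,\Theta)\,du$ whenever $wr$ is integrable. For $B\subseteq S^c$, take $w=\E[\ind_B|\mc G]/\E[r|\mc G]$ on $S^c$. The integral then equals $\int_BP(a|u,\Theta)\,du$, as one checks by integrating over $\Theta\in C$. Thus the sequence determines $\psi(\Theta)$.

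Let $\hat\psi_{\mathbf u}(\mathbf a)$ be the conditional mean of $\psi(\Theta)$ given that the first $j$ types and entries are $\mathbf u$ and $\mathbf a$. Where this is undefined, use any value of $\psi$. By martingale convergence,
\begin{equation}\label{eq:prederr}
\Bigl(\int r\Bigr)^{-j}\sum_{\mathbf a}\iint\|\hat\psi_{\mathbf u}(\mathbf a)-\psi(\theta)\|\prod_{l=1}^jr(u_l)P(a_l|u_l,\theta)\,d\mathbf u\,d\theta
\end{equation}
tends to zero as $j\to\infty$.

For fixed $j$ we have $\prod_lr_n(u_l)P_n(a_l|u_l,\theta)\wto\prod_lr(u_l)P(a_l|u_l,\theta)$. Indeed, against a product of test functions bounded by one, replacing one factor $P_n$ by $P$ costs at most $\|P_n-P\|_\square$, and $r_n^{\otimes j}\wto r^{\otimes j}$. So \eqref{eq:prederr} is the limit of the same expression with $r_n$ and $P_n$. That expression is the average $L^1$ error of predictors that use $j$ rows of $R_n$. Choose a predictor no worse than the average, and let $j\le m$ grow slowly with $n$. The last assertion follows by transposing the table and taking $r=1$.
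\end{IEEEproof}

\begin{lemma}\label{lem:codes}
(a) If $\beta$ is $\mc F_{[0,1]}$-measurable, there are sets $\mc E_n\subseteq\mc Y^K$ with $\log|\mc E_n|\ge KH(Y|\Theta)-o(n)$ such that $\by^n\wto\beta$ whenever $\by^n\in\mc E_n$.

(b) If $\by^n\wto\beta$ and $R_n$ miss $S$, then
\[
\limsup\tfrac1K\ell_c(\by^n|x^n_{R_n})\le H(Y|\Theta)+I_\beta(S).
\]

(c) Let $\bv^n\wto\alpha$, and suppose the sets of rows on which $z^n$ agrees with $x^n$ miss $S$ with deficit $t$. If $q\in\mc Q_{\epsilon_0}(S)$ is $\mc G$-measurable and bounded away from zero, then
\[
\limsup\tfrac1n\ell_r(\bv^n|z^n)\le\epsilon_0t-\E\log q(V|U).
\]
\end{lemma}

\begin{IEEEproof}
(a) Apply Lemma~\ref{lem:predict} to $\beta$ with all rows available, and draw the $y_k$ independently from the predicted distributions. The entropy of $\by$ is $KH(Y|\Theta)+o(n)$. The integral of $\ind\{y_{k_n(\theta)}=y\}$ against a bounded function has variance $O(1/K)$, so $\by\wto\beta$ in probability. Let $\mc E_n$ consist of the $\by$ in a weak neighborhood of $\beta$ that shrinks slowly enough for its probability to tend to one. Then $H(\by)\le\log|\mc E_n|+o(n)$.

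(b) Apply Lemma~\ref{lem:predict} to $\psi=(1-\eta)\E[\beta|\mc F_{S^c}]+\eta/|\mc Y|$, and use $\hat\psi_n$ in the definition of $\ell_c$. The upper limit is at most $-\E\log\psi(Y|\Theta)\le H(Y|\mc F_{S^c})-\log(1-\eta)$. Let $\eta\to0$.

(c) Let $q^\circ(\cdot|u)$ equal $q(\cdot|u)$ off $S$ and $q(\cdot|\bot)$ on $S$. Approximate it by $\hat q_n$ from columns $J_n$, using Lemma~\ref{lem:predict}. The values of $\hat q_n$ have total mass at most one, are bounded away from zero, and satisfy $e^{\epsilon_0}\hat q_n(v|\cdot)\ge q(v|u)$ for all $u$. Writing $i=i_n(u)$, we have
\[
\frac{\ell_r(\bv^n|z^n)-\epsilon_0\Delta(x^n,z^n)}n\le\int\Bigl[-\log\hat q_n(v^n_i|z^n_{i,J_n})-\epsilon_0\bigl(1-r_n(u)\bigr)\Bigr]du .
\]
Where $r_n=0$, the integrand is at most $-\log q(v^n_i|u)$. Where $r_n=1$, it equals $-\log q^\circ(v^n_i|u)$ up to an error that vanishes in $L^1$. There we may replace $q^\circ$ by $q$, because $\int_Sr_n\to0$. Finally, $\int\log q(v^n_i|u)\,du\to\E\log q(V|U)$.
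\end{IEEEproof}

\subsubsection{Reducing the influence of small subpopulations}

\begin{lemma}\label{lem:smooth}
Let $\tau>0$, and suppose $I_\beta(S)\le\tau|S|$ for all $S$. For every $\eta>0$ there are a channel $\beta'$ and a number $t_1>0$ such that $\|\beta'-\beta\|_1\le\eta$ and
\[
I_{\beta'}(S)\le I_\beta(S)+2\eta|S|\ \text{ for all }S,\qquad I_{\beta'}(S)\le\eta|S|\ \text{ if }|S|\le t_1 .
\]
\end{lemma}

\begin{IEEEproof}
Let $\mc C$ be the set of channels whose exclusive information is at most $4\tau|S|$ for all $S$, and at most $\eta|S|$ for all $S$ of sufficiently small measure. It is convex, since $I_\beta(S)$ is convex in $\beta$. We first show that $\beta$ lies in its $L^1$ closure.

By the Hahn--Banach theorem, it suffices to show that $\inf_{\mc C}\E\,w(\Theta,Y)\le\E_\beta w(\Theta,Y)$ for every bounded $w$. All channels involved are $\mc F_{[0,1]}$-measurable, because their exclusive information vanishes at $S=\emptyset$. By $L^1$ approximation we may therefore assume $w(\theta,y)=w_0(p(\theta),y)$. Here $p(\theta)=(\int_BP(a|u,\theta)\,du)_{B,a}$, the sets $B$ form a finite partition of $[0,1]$, and $w_0$ is bounded and $L$-Lipschitz for the $\ell_1$ norm. Put $\bar w=\E_\beta w$.

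Draw an auxiliary table $X$ from $P$, with $n$ rows and $K=\lfloor\eta n/(32\tau^2)\rfloor$ columns. For a set $R$ of rows, define
\begin{align*}
p_{R,k}&=\bigl(\tfrac1n\#\{i\in R:U_i\in B,\ X_{ik}=a\}\bigr)_{B,a},\qquad W_R(\by)=\sum_kw_0(p_{R,k},y_k),\\
c_R(\by)&=\max_{R'\subseteq R}\bigl\{\ell_c(\by|X_{R'})-\tau K|R\setminus R'|/n\bigr\},\\
Q_R(\by)&\propto\exp\bigl(-c_R(\by)-\tau W_R(\by)/L\bigr).
\end{align*}
Omit the subscript when $R$ contains all rows. Let $\mathbf Y\sim Q$, and set $\tilde\beta(y|\theta)=\frac1K\sum_k\Pr\{Y_k=y|\Theta_k=\theta\}$.

We check that $\tilde\beta\in\mc C$. Since deleting rows cannot decrease $\ell_c$, we have $c_R-\tau K/n\le c_{R\cup\{i\}}\le c_R$. One row changes $W_R$ by at most $LK/n$. Hence one row changes $\log Q_R$ by at most $\epsilon'=4\tau K/n$.

Given $S$, let $R=\{i:U_i\notin S\}$ and $N=n-|R|\sim\mathrm{Bin}(n,|S|)$. The conditional mean of $Q_R$ given the column types is $\mc F_{S^c}^{\otimes K}$-measurable. Two distributions whose log-ratio is at most $s$ in absolute value have divergence at most $\min\{s,s^2\}$. The chain rule, the independence of the $\Theta_k$, and convexity now give
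\[
KI_{\tilde\beta}(S)\le I\bigl(\Theta_1,\dots,\Theta_K;\mathbf Y\,\big|\,\mc F_{S^c}^{\otimes K}\bigr)
\le\E\,\mathrm{KL}(Q\|Q_R)\le\E\min\{\epsilon'N,(\epsilon'N)^2\}.
\]
Thus $I_{\tilde\beta}(S)\le4\tau|S|$. If $|S|\le1/n$, then $\E N^2\le2n|S|$, so $I_{\tilde\beta}(S)\le32\tau^2K|S|/n\le\eta|S|$.

Next we bound $\E_{\tilde\beta}w$. The average of $\|p_k-p(\Theta_k)\|_1$ over $k$ tends to zero in mean. By Lemma~\ref{lem:limits}(c), almost surely along a subsequence, the sorted tables tend to $P$ and $p_{k_n(\theta)}\to p(\theta)$ in $L^1$. Apply Lemma~\ref{lem:codes} to these tables. Uniformly on $\mc E_n$,
\[
W(\by)=K\bar w+o(n),\qquad c(\by)\le KH(Y|\Theta)+o(n).
\]
For the second bound, take a subsequence on which the maximizing sets $R'$ miss some $S$ with deficit $t$, and use $I_\beta(S)\le\tau|S|\le\tau t$. The normalizer of $Q$ is therefore at least $e^{-\tau K\bar w/L-o(n)}$. By \eqref{eq:kraft}, $\E_Qe^{\tau W/L}\le e^{\tau K\bar w/L+o(n)}$, so $\E_QW\le K\bar w+o(n)$ by Jensen's inequality. Averaging over the table and using Fatou's lemma gives $\E_{\tilde\beta}w\le\bar w+o(1)$. This proves that $\beta$ is in the closure of $\mc C$.

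Finally we average over scales. The map $\beta\mapsto I_\beta(S)$ is $L^1$-continuous uniformly in $S$, because entropy is uniformly continuous and conditional expectation is a contraction. Fix an integer $T\ge4\tau/\eta$. Choose successively $\beta_1,\dots,\beta_T\in\mc C$, each within $\eta$ of $\beta$, and $1=s_0>s_1>\dots>s_T>0$, such that
\[
\sup_S|I_{\beta_j}(S)-I_\beta(S)|\le\eta s_{j-1},\qquad I_{\beta_j}(S)\le\eta|S|\ \text{ if }|S|\le s_j .
\]
For each $S$, at most one index $j$ has $s_j<|S|<s_{j-1}$. That index satisfies $I_{\beta_j}(S)\le4\tau|S|$, and all others satisfy $I_{\beta_j}(S)\le I_\beta(S)+\eta|S|$. By convexity, $\beta'=\frac1T\sum_j\beta_j$ and $t_1=s_T$ have the required properties.
\end{IEEEproof}

\subsubsection{A family of private mechanisms}

A \emph{parameter list} consists of finite sets of integers $\mc V$ and $\mc Y$, a map $g$, and positive rationals $\epsilon_0,\zeta,\gamma,t_0,t_1,h,D_0$ with $\gamma\le1/|\mc V|$ and
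\begin{equation}\label{eq:params}
\epsilon_0+5\zeta\le\epsilon,\qquad t_0\le\min\{t_1,\tfrac12\},\qquad
\sigma:=H_b(t_0)+t_0\Bigl(\epsilon+\log\frac{|\mc V|}\gamma\Bigr)\le\frac{\zeta t_1}2 .
\end{equation}
Put $\lambda=\zeta t_0/8$. A \emph{randomizer} is a set $J$ of at most $m$ columns, together with a channel $\hat\alpha$ from $\mc X^J$ to $\mc V$ that has $\edp(\hat\alpha)\le\epsilon_0$ and all entries at least $\gamma$. Write $\alpha_x(\bv)=\prod_i\hat\alpha(v_i|x_{i,J})$, and let $g(\bv,\by)$ be the table with entries $g(v_i,y_k)$.

Call $(x,\by,\bv)$ \emph{$s$-safe} if, for every table $z$,
\begin{equation}\label{eq:safe}
\ell_c(\by|z)+\ell_r(\bv|z)+\log\alpha_x(\bv)\le(h+s)n+(\epsilon_0+\zeta)\Delta(x,z).
\end{equation}
Call $\by$ \emph{good for $x$} if the following hold.
\begin{itemize}
\item[(G1)] $\ell_c(\by|z)\le hn+\zeta\Delta(x,z)/2$ whenever $\Delta(x,z)\le t_1n$.
\item[(G2)] For $\bv\sim\alpha_x$, the triple $(x,\by,\bv)$ is $0$-safe with probability at least $e^{-\zeta}$.
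\item[(G3)] For $\bv\sim\alpha_x$, we have $\E\,d(x,g(\bv,\by))\le D_0$.
\end{itemize}
Let $\delta(z,\by)$ be the distance from $z$ to the nearest table for which $\by$ is good, or $\infty$ if there is none. The \emph{core} is the set of $\sigma$-safe triples $(x,\by,\bv)$ with $\delta(x,\by)\le t_0n$. Define
\begin{align*}
F(\by,\bv|x)&=e^{-hn-\zeta\delta(x,\by)}\,\alpha_x(\bv),\\
\bar F(\by,\bv|z)&=\max_{x:\,(x,\by,\bv)\in\text{core}}F(\by,\bv|x)\,e^{-(\epsilon_0+2\zeta)\Delta(x,z)},\\
Z(z)&=e^{-2\lambda n}+\sum_{\by,\bv}\bar F(\by,\bv|z),
\end{align*}
where an empty maximum is zero. On input $z$, the mechanism draws $(\by,\bv)$ with probability $\bar F(\by,\bv|z)/Z(z)$ and publishes $g(\bv,\by)$. With the remaining probability it publishes a fixed table.

\begin{lemma}\label{lem:mech}
Fix a parameter list. For large $n$ and every randomizer, this mechanism is $(\epsilon_0+4\zeta)$-DP. If at least $e^{(h-\lambda)n}$ vectors $\by$ are good for $x$, then its expected distortion is at most $e^\zeta(D_0+t_0)+o(1)$, uniformly over inputs $z$ with $\Delta(x,z)\le n^{3/4}$.
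\end{lemma}

\begin{IEEEproof}
Changing one row changes $F$ by a factor of at most $e^{\epsilon_0+\zeta}$. Hence $\bar F\le F$, with equality on the core. We split the total weight according to $\delta=\delta(z,\by)$.

Suppose $\delta\le t_0n$, and let $x'$ be a nearest table for which $\by$ is good. Couple $\bv'\sim\alpha_{x'}$ and $\bv\sim\alpha_z$ so that they agree on the common rows. Fano's inequality for empirical distributions gives $\ell_r(\bv|\cdot)\le\ell_r(\bv'|\cdot)+nH_b(t_0)+nt_0\log|\mc V|$. Also $\alpha_z(\bv)\le\gamma^{-t_0n}\alpha_{x'}(\bv')$ and $\Delta(x',\cdot)\le\Delta(z,\cdot)+t_0n$. So if $(x',\by,\bv')$ is $0$-safe, then $(z,\by,\bv)$ is in the core. By (G2),
\begin{equation}\label{eq:near}
e^{-\zeta}e^{-hn-\zeta\delta}\le\sum_{\bv}\bar F(\by,\bv|z)\le e^{-hn-\zeta\delta}.
\end{equation}

Suppose $t_0n-1<\delta\le t_1n$. Then $\bar F\le F$ and (G1) give
\[
\sum_{\bv}\bar F(\by,\bv|z)\le e^{-\ell_c(\by|z)-\zeta\delta/2}.
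\]

Suppose $\delta>t_1n$. Apply \eqref{eq:safe} with $s=\sigma$ to the maximizer in $\bar F$, and use the triangle inequality and \eqref{eq:params}. This gives
\[
\bar F(\by,\bv|z)\le e^{\sigma n-\zeta\delta}\,e^{-\ell_c(\by|z)-\ell_r(\bv|z)}\le e^{-\zeta t_1n/2}\,e^{-\ell_c(\by|z)-\ell_r(\bv|z)}.
\]
By \eqref{eq:kraft}, the outputs with $\delta>t_0n-1$ thus have total weight at most $e^{-4\lambda n+o(n)}\le e^{-3\lambda n}$, for every input $z$.

Let $N(z)$ be the sum of $e^{-hn-\zeta\delta(z,\by)}$ over the $\by$ with $\delta(z,\by)\le t_0n-1$. If $\Delta(z,z')=1$, then \eqref{eq:near} yields
\[
Z(z)\le e^{-2\lambda n}+e^{-3\lambda n}+N(z),\qquad Z(z')\ge e^{-2\lambda n}+e^{-2\zeta}N(z).
\]
Hence $Z(z)\le e^{2\zeta}Z(z')$ for large $n$. By construction, one row changes $\bar F$ by a factor of at most $e^{\epsilon_0+2\zeta}$. This proves privacy.

For the second claim, \eqref{eq:near} gives $Z(z)\ge e^{-\lambda n-o(n)}$. With probability $1-o(1)$ the mechanism therefore draws a $\by$ with $\delta(z,\by)\le t_0n$. Given such a $\by$, the law of $\bv$ is at most $e^\zeta\alpha_z$. Under $\alpha_z$ the expected distortion is at most $D_0+t_0$, by (G3).
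\end{IEEEproof}

\subsubsection{Choosing the parameters for a given source}

Take an admissible scheme for $P$. By Lemma~\ref{lem:slack}, we may assume $\edp(\alpha)\le\epsilon$, and we have $\kappa I_\beta(S)\le\epsilon|S|$ for all $S$. For $S\in\mc G$, let $q_S$ attain \eqref{eq:slack}. We modify the scheme in three steps.

First, replace $\alpha$ and each $q_S$ by their conditional expectations given $\mc G$. The distortion is unchanged, because $u\mapsto\int P(a|u,\theta)\beta(y|\theta)\,d\theta$ is $\mc G$-measurable. The constraints on $\alpha$ and $q_S$ are preserved. By the log-sum inequality, $\E\log(q_S/\alpha)$ does not decrease.

Second, mix $\alpha$, $\beta$ and each $q_S$ with the uniform distribution, giving the latter a small rational weight $\eta$. Put $\gamma=\eta/|\mc V|$. By convexity, the new $I_\beta(S)$ is at most $1-\eta$ times the old one, and the new $\E\log(q_S/\alpha)$ is at least $1-\eta$ times the old one. Since $\inf_uq_S(v|u)\le1$, all likelihood ratios of the new $\alpha$ and $q_S$ are at most
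\[
\frac{(1-\eta)e^\epsilon+\gamma}{1-\eta+\gamma}\le e^{\epsilon_0}
\]
for some rational $\epsilon_0<\epsilon$ that does not depend on $S$.

Third, choose a small rational $\zeta\le(\epsilon-\epsilon_0)/5$, and apply Lemma~\ref{lem:smooth} with tolerance $\zeta/(2\kappa)$. We obtain a rational $t_1>0$ and a new $\beta$ such that
\begin{align}
\kappa I_\beta(S)&\le\zeta|S|/2&&\text{if }|S|\le t_1,\label{eq:small}\\
\kappa I_\beta(S)&\le\E\log\frac{q_S(V|U)}{\alpha(V|U)}+\zeta|S|&&\text{if }S\in\mc G .\label{eq:all}
\end{align}
These steps change the distortion by as little as we wish. Choose a small $t_0$ satisfying \eqref{eq:params}, choose $D_0$ slightly above the distortion of the scheme, and choose $h$ with
\[
\kappa H(Y|\Theta)<h<\kappa H(Y|\Theta)+\lambda .
\]

Lemma~\ref{lem:predict} provides randomizers with $\hat\alpha(\cdot|x^n_{i_n(u),J})\to\alpha(\cdot|u)$ in $L^1$. For each $J$, fix in advance a $1/n$-net of the randomizers, of size at most $(n+1)^{|\mc V|M^m}$. We may take $\hat\alpha$ from this net. As in Lemma~\ref{lem:codes}(a), there are sets $\mc E_n'\subseteq\mc V^n$ with $\alpha_{x^n}(\mc E_n')\to1$ such that $\bv^n\wto\alpha$ whenever $\bv^n\in\mc E_n'$.

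We claim that for large $n$ every $\by\in\mc E_n$ is good for $x^n$. Condition (G3) follows from the convergence of $P_n$ in cut norm, of $\hat\alpha$ in $L^1$, and of $\by$ in the weak sense.

Suppose that (G1), or \eqref{eq:safe} with $s=0$, fails infinitely often, for some $\by^n\in\mc E_n$, $\bv^n\in\mc E_n'$ and $z^n$. Pass to a subsequence on which the rows common to $x^n$ and $z^n$ miss some $S$ with deficit $t$. If (G1) fails, then $|S|\le t\le t_1$. Lemma~\ref{lem:codes}(b) and \eqref{eq:small} give $\limsup\frac1n\ell_c(\by^n|z^n)<h+\zeta t/2$, a contradiction.

For \eqref{eq:safe}, note that $\frac1n\log\alpha_{x^n}(\bv^n)\to\E\log\alpha(V|U)$. By Lemma~\ref{lem:codes}(b,c) and \eqref{eq:all}, the left side of \eqref{eq:safe}, divided by $n$, has upper limit at most
\[
\kappa H(Y|\Theta)+\kappa I_\beta(S)+\epsilon_0t-\E\log\frac{q_S(V|U)}{\alpha(V|U)}<h+(\epsilon_0+\zeta)t .
\]
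This is again a contradiction. So (G2) holds as well, and the claim follows.

Since $|\mc E_n|\ge e^{(h-\lambda)n}$ for large $n$, Lemma~\ref{lem:mech} applies. We conclude that for every $\xi>0$ there is a parameter list with the following property. For large $n$, some randomizer in the net gives expected distortion at most $D(P,\epsilon,\kappa)+\xi$ on every table within $n^{3/4}$ rows of $x^n$.

\subsubsection{Removing the dependence on the source}

Enumerate the parameter lists. For a given $n$, consider those among the first $n$ that have $|\mc V|\le\log n$, with all randomizers in the nets. Keep the resulting mechanisms that are $(\epsilon-n^{-1/4})$-DP, and add one with constant output. The logarithm of the number of these candidates is polylogarithmic in $n$. By Lemma~\ref{lem:mech}, all mechanisms from any fixed list are eventually included.

Let $e_j(x)\in[0,1]$ be the expected distortion of candidate $j$ on input $x$, and put
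\[
\bar e_j(x)=\max_z\bigl\{e_j(z)-n^{-3/4}\Delta(x,z)\bigr\}.
\]
One row changes $\bar e_j$ by at most $n^{-3/4}$. Moreover $\bar e_j(x)$ lies between $e_j(x)$ and the largest value of $e_j$ within $n^{3/4}$ rows of $x$.

Choose $j$ with probability proportional to $\exp(-\sqrt n\,\bar e_j(x)/2)$, and run candidate $j$. The choice is $n^{-1/4}$-DP, so the whole mechanism is $\epsilon$-DP. (For the finitely many $n$ with $n<3$ or $n^{-1/4}>\epsilon$, use the constant output.) The mean of $\bar e_j(x)$ under this choice exceeds its minimum by at most $2/\sqrt n$ times the logarithm of the number of candidates, which tends to zero. Hence $\limsup\E\,d(x^n,\hat X)\le D(P,\epsilon,\kappa)+\xi$ for every $\xi>0$. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:main}: arbitrary source sets}\label{pf:main}

By Lemma~\ref{lem:limits}(b), a mechanism has the same worst-case distortion over $\mc P$ as over $\overline{\mc P}$. The lower bound thus follows from Theorem~\ref{thm:conv}.

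For the upper bound, suppose that the mechanism of Theorem~\ref{thm:ach} exceeds the claimed limit by a fixed amount under sources $P_n\in\mc P$, for infinitely many $n$. By Lemma~\ref{lem:limits}(a), a subsequence of the $P_n$ converges to some $P\in\overline{\mc P}$. By Lemma~\ref{lem:limits}(c), the sampled tables converge to $P$ almost surely along a further subsequence. Theorem~\ref{thm:ach} and Fatou's lemma bound the upper limit of the expected distortion by $D(P,\epsilon,\kappa)$, a contradiction. \hfill$\blacksquare$

\subsection{Proofs of Corollaries~\ref{cor:transparent} and~\ref{cor:additive}: transparent sources}\label{pf:cor}

By Lemma~\ref{lem:slack}, the sets $S=\emptyset$ and $S=[0,1]$ in \eqref{eq:adm} give the two constraints of Corollary~\ref{cor:transparent}. Conversely, suppose these constraints hold. Replacing $\beta$ by $\E[\beta|\mc F_{[0,1]}]$ preserves them and the distortion. By transparency, $I_\beta(S)=0\le\Gamma_\alpha(S)$ whenever $|S|<1$, so the scheme is admissible.

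Now let $X=A+B$ be the additive source. Given $V$, the law of $A$ has all ratios at most $e^\epsilon$. It is therefore a mixture of laws in which $j$ letters have weight $e^\epsilon$ and the others have weight $1$, for $1\le j<M$. Let $\pi_Y=\max_b\Pr\{B=b|Y\}$. Separating $j=1$ from $j\ge2$, the probability of guessing $X$ from $(V,Y)$ is at most
\[
\E\max\Bigl\{\frac{1+(e^\epsilon-1)\pi_Y}{e^\epsilon+M-1},\ \frac{e^\epsilon}{2e^\epsilon+M-2}\Bigr\}\le1-D_\epsilon .
\]
If the distortions of admissible schemes tend to $D_\epsilon$, then $\pi_Y\to1$ in probability, so $\liminf I(\Theta;Y)\ge\log M$. Fano's inequality, applied to the estimate $g(V,Y)-B$ of $A$, gives $\liminf I(U;V)\ge\epsilon-G_\epsilon$. Hence $\kappa\log M\le G_\epsilon$. Conversely, under this condition, randomized response on $A$ together with $Y=B$ is admissible and has distortion $D_\epsilon$.

For $M=2$, let $s=\E|\E[(-1)^A|V]|$ and $t=\E|\E[(-1)^B|Y]|$. The best $g$ has distortion $(1-st)/2$. Put $C(s)=\log2-H_b(\frac{1-s}2)$, a convex function with $C(0)=0$ and $C'=\tanh^{-1}$. The constraints imply $s\le\tanh(\epsilon/2)$ and $C(s)+\kappa C(t)\le\epsilon$, and binary symmetric channels realize every such pair. Where the second constraint is tight,
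\[
sC'(s)\le\epsilon/2\le\epsilon-C(s)=\kappa C(t)\le\kappa tC'(t),
\]
so $st$ is nondecreasing in $s$ along that curve. It is therefore optimal to take $s=\tanh(\epsilon/2)=1-2D_\epsilon$ and the largest feasible $t$, which is $1-2p$. \hfill$\blacksquare$

\section{Conclusion}

We have determined the least distortion with which a large table can be published under row-level pure differential privacy, for any source set. A locally private description of the individuals leaves a slack for each subpopulation, and that slack is exactly what can be spent on the attribute information exclusive to that subpopulation. For the whole population, the slack is the privacy budget minus the MI leakage.

Several questions remain. Our mechanism is not computationally efficient, and the compactness arguments give no rate of convergence. The formula is an infimum over label sets of unbounded size, and we have evaluated it only in examples. The corresponding tradeoffs without a trusted curator, and under approximate DP with an exponentially small additive term, are also left open.

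\end{document}
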